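\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Scal}{\mathcal S}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Ocal}{\mathcal O}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{A Short Convergence Proof for the Hessian-Free Actor-Critic Algorithm
in Bi-Level Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Zeng, Bhatt, Ganesh and Koppel that a single-loop
actor-critic algorithm with vanishing entropy regularization approaches
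stationarity of an unregularized bi-level reinforcement learning objective at rate
$\widetilde\Ocal(k^{-1/10})$. We give a short proof for the same algorithm,
step-size exponents and rate. The theorem's assumptions force a uniform action gap.
The gap lets us bound the bias of the upper-level update by the gradients that the
actors already descend, and one drift computation completes the argument. The proof
also covers Markovian sampling, which the original analysis replaces by independent
sampling. Two of the theorem's assumptions cannot hold literally for softmax
policies, so we derive it from a more general bound whose hypotheses can be met.
\end{abstract}

\begin{table}[ht]
\centering\small
\begin{tabular}{lcc}
\toprule
 & \citet{zeng} & This paper\\
\midrule
Samples treated in the proof & independent & Markovian\\
Lower bound on all action probabilities & used & not used\\
Regularized and penalized hyper-objectives & used & not used\\
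Lipschitz estimates for Hessians & used & not used\\
Auxiliary statements & 15 lemmas, 5 propositions & 4 lemmas, 2 propositions\\
\bottomrule
\end{tabular}
\caption{The two analyses. One of the five original propositions serves a separate
theorem on fixed regularization, which we do not treat.}
\end{table}

\section{INTRODUCTION}

In bi-level reinforcement learning (RL), a controller chooses the reward of a Markov
decision process (MDP) and pays a cost that depends on the resulting optimal policy.
\citet{zeng} proposed a first-order method for this problem that updates the
controller, two actors and two critics in one loop, while a penalty weight $w$ and
an entropy weight $\tau$ decay to zero. Their main theorem bounds the squared
gradient of the unregularized objective $\Phi$ by $\widetilde\Ocal(k^{-1/10})$.

The original proof passes from $\Phi$ to a regularized objective, and from there to
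a penalized one. It shows that both surrogates are smooth, compares their gradients
through inverse Hessians, and tracks two moving optimal policies and two moving
value functions by separate recursions. We work directly with $\Phi$ and compare
both actors with one fixed policy.

\medskip\noindent\textbf{Main Contributions}

\smallskip\noindent$\bullet$
We identify the structure behind the theorem. The original analysis needs the
regularized optimal policy to lie within $\Ocal(\tau)$ of the unregularized one,
uniformly in the control. We show that this forces a uniform action gap, and hence
an optimal policy that does not depend on the control (Lemma~\ref{lem:gap}).

\smallskip\noindent$\bullet$
We replace the surrogate objectives by one inequality (Lemma~\ref{lem:key}). If $h$
is the suitably centered objective of either actor, then
\[
\|\nabla_x h\|\le C\big(\|\nabla_\theta h\|/\tau+w\tau\big).
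\]
The left side controls the bias of the upper-level update, and the gradient on the
right is paid for by the actor's own descent.

\smallskip\noindent$\bullet$
Our Lyapunov function is smooth uniformly in $w$ and $\tau$. One Taylor expansion
therefore handles all five iterates, and one bounded correction term handles
Markovian sampling.

\subsection{Related Work}

The algorithm, the exponents, Theorem~\ref{thm:main} and the statement of
Lemma~\ref{lem:limit} are due to \citet{zeng}, who build on the penalty methods of
\citet{kwon} and \citet{shen}. We keep their idea of adding function-value residuals
for the actors to squared errors for the critics. Lemma~\ref{lem:reduce} re-proves
two steps of their analysis by essentially their arguments. We know of no other
proof of their theorem. \citet{saxena} and \citet{gaur} have since obtained
$\widetilde\Ocal(\epsilon^{-2})$ sample complexity, for different algorithms and at
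fixed regularization. The latter also point out that uniform
Polyak--\L{}ojasiewicz (PL) conditions can fail in RL.

Our other tools are standard. Function-value potentials under a PL condition appear
in \citet{yang}, and smoothness of a moving target is exploited by \citet{chen}. The
inequality for the critic is the restart version of one by \citet{tvr}. Correcting a
Lyapunov function by the solution of a Poisson equation is a classical device
\citep{bmp,ky}. We take softmax identities from \citet{mei}. For a fixed reward, the
link between action gaps and regularization error is studied by \citet{muller}.

\section{FORMULATION}

Consider an MDP with finite state and action spaces $\Scal,\Acal$, transition kernel
$\Pcal$, discount $\gamma\in(0,1)$ and initial distribution $\rho$. Its reward
$r_x:\Scal\times\Acal\to[0,1]$ depends on a control $x\in\R^n$. Norms are Euclidean.
Write $\Pcal V(s,a)=\sum_{s'}\Pcal(s'|s,a)V(s')$. For a policy $\pi$, define
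\[
P^\pi(s,s')=\sum_a\pi(a|s)\Pcal(s'|s,a),\qquad
R^\pi=(I-\gamma P^\pi)^{-1},\qquad
d^\pi=(1-\gamma)(R^\pi)^\top\rho .
\]
For $\tau\ge0$, the value function and the return are
\[
V_\tau^{x,\pi}(s)=\sum_{s',a}R^\pi(s,s')\,\pi(a|s')
\big(r_x(s',a)-\tau\log\pi(a|s')\big),\qquad
J_\tau(x,\pi)=(1-\gamma)\rho^\top V_\tau^{x,\pi}.
\]
The factor $1-\gamma$ matches the scale of the algorithm's samples and only rescales
the constants in the assumptions. We have $J_\tau=J_0+\tau H$, where
$H(\pi)=-\sum_{s,a}d^\pi(s)\pi(a|s)\log\pi(a|s)$. Given an upper-level cost $f$, the
problem is to minimize
\[
\Phi(x)=f(x,\pi^\star(x)),\qquad
\pi^\star(x)=\operatorname*{argmax}_{\pi\in\Pi^\star(x)}H(\pi),\qquad
\Pi^\star(x)=\operatorname*{argmax}_{\pi}J_0(x,\pi).
\]

\subsection{Entropy Regularization}

\begin{assump}\label{as:rho}
$\rho_{\min}=\min_s\rho(s)>0$.
\end{assump}

Consequently $d^\pi(s)\ge d_0:=(1-\gamma)\rho_{\min}$. For $\tau>0$ the function
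$J_\tau(x,\cdot)$ has a unique maximizer $\pi_\tau^\star(x)$; see \eqref{eq:kl}.

\begin{lem}\label{lem:limit}
Under Assumption~\ref{as:rho}, $\pi^\star(x)$ is unique and
$\pi^\star_\tau(x)\to\pi^\star(x)$ as $\tau\downarrow0$.
\end{lem}

\section{ALGORITHM}\label{sec:alg}

We recall Algorithm~1 of \citet{zeng}. Policies are tabular softmax,
$\pi_\theta(a|s)\propto\exp\theta(s,a)$. There are two actor-critic pairs
$(\theta^i,V^i)$, $i\in\{0,1\}$, and pair $i$ uses the penalty weight $i\,w_k$. The
initial values are arbitrary. Write $\pi_k^i=\pi_{\theta_k^i}$.

At iteration $k$, trajectory $i$ is in state $s_k^i$. It draws
$a_k^i\sim\pi_k^i(\cdot|s_k^i)$ and $\tilde s_k^i\sim\Pcal(\cdot|s_k^i,a_k^i)$. Its
next state $s_{k+1}^i$ is $\tilde s_k^i$ with probability $\gamma$, and a fresh draw
from $\rho$ otherwise.\footnote{The original pseudocode has one symbol for
$\tilde s_k^i$ and $s_{k+1}^i$. As in the original analysis, the target $y_k^i$ uses
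the successor drawn from $\Pcal$.} With a fresh sample $\xi_k$ for the stochastic
gradient $\widetilde\nabla f$, the updates are
\begin{align*}
y_k^i&=r_{x_k}(s_k^i,a_k^i)-\tau_k\log\pi_k^i(a_k^i|s_k^i)+\gamma V_k^i(\tilde s_k^i),\\
x_{k+1}&=x_k-\zeta_k\Big(\widetilde\nabla_xf(x_k,\pi_k^1,\xi_k)
 +\frac{\nabla_xr_{x_k}(s_k^0,a_k^0)-\nabla_xr_{x_k}(s_k^1,a_k^1)}{w_k}\Big),\\
\theta_{k+1}^i&=\theta_k^i+\alpha_k\Big(y_k^i\,\nabla_\theta\log\pi_k^i(a_k^i|s_k^i)
 -i\,w_k\widetilde\nabla_\theta f(x_k,\pi_k^i,\xi_k)\Big),\\
V_{k+1}^i&=\operatorname{Proj}\Big(V_k^i+\beta_k\big(y_k^i-V_k^i(s_k^i)\big)\mathbf 1_{s_k^i}\Big).
\end{align*}
Here $\mathbf 1_s$ is a coordinate vector, and $\operatorname{Proj}$ projects onto
$[0,B_V]^{\Scal}$ with $B_V=(1+\log|\Acal|)/(1-\gamma)$. This box contains
$V_\tau^{x,\pi}$ whenever $\tau\le1$. The schedules are
\[
\zeta_k=\frac{\zeta_0}{(k+1)^{9/10}},\quad
\alpha_k=\frac{\alpha_0}{\sqrt{k+1}},\quad
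\beta_k=\frac{\beta_0}{\sqrt{k+1}},\quad
w_k=\frac{w_0}{(k+1)^{3/20}},\quad
\tau_k=\frac{\tau_0}{(k+1)^{1/20}},
\]
with $\zeta_0,\alpha_0,\beta_0,w_0,\tau_0\in(0,1]$.

\section{CONVERGENCE ANALYSIS}

The assumptions are those of \citet{zeng}, with the same numbering. We omit three
clauses that we do not need: ergodicity, Lipschitz continuity of $\nabla_x^2r_x$, and
uniqueness of the penalized minimizer. Assumption~\ref{as:hess} is stated in the
uniform form in which they use it.

\begin{assump}\label{as:hess}
For some $\sigma>0$, all singular values of $\nabla_\theta^2J_\tau(x,\pi_\theta)$
are at least $\sigma$, for all $x,\theta$ and $\tau\ge0$.
\end{assump}

\begin{assump}\label{as:f}
The cost $f$ is nonnegative and differentiable. The samples $\xi_k$ are i.i.d. The
estimates $\widetilde\nabla_xf$ and $\widetilde\nabla_\pi f$ are unbiased, bounded
by $L_f$, and $L_f$-Lipschitz in $(x,\pi)$.
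\end{assump}

\begin{assump}\label{as:r}
Each $r_x(s,a)$ and each $\nabla_xr_x(s,a)$ is $L_r$-Lipschitz in $x$.
\end{assump}

\begin{assump}\label{as:pl}
Let $\Lcal_{w,\tau}(x,\pi)=f(x,\pi)+\big(J_\tau(x,\pi_\tau^\star(x))-J_\tau(x,\pi)\big)/w$.
There are $C_L,\bar w>0$ such that, for all $x,\theta$, $\tau>0$ and $0<w\le\bar w$,
\[
\|\nabla_\theta\Lcal_{w,\tau}(x,\pi_\theta)\|^2\ge\frac{C_L\tau}{w}
\Big(\Lcal_{w,\tau}(x,\pi_\theta)-\min_\pi\Lcal_{w,\tau}(x,\pi)\Big).
\]
\end{assump}

\begin{thm}[{\citealp[Theorem 1]{zeng}}]\label{thm:main}
Let Assumptions~\ref{as:rho}--\ref{as:pl} hold, and fix $w_0$, $\tau_0$ and the
initialization. There are $c,C>0$ such that, if $\alpha_0\le c\beta_0$ and
$\zeta_0\le c\alpha_0$, then for all $k\ge1$
\[
\min_{t<k}\E\|\nabla\Phi(x_t)\|^2\le\frac{C\log(k+1)}{\zeta_0\,k^{1/10}}.
\]
\end{thm}

These hypotheses need a comment. Adding a constant to $\theta$ does not change
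$\pi_\theta$, so the Hessian in Assumption~\ref{as:hess} is always singular. Softmax
gradients also vanish near deterministic policies, so Assumption~\ref{as:pl} cannot
hold for all $\theta$ when $|\Acal|\ge2$. Read literally, then,
Theorem~\ref{thm:main} is vacuously true. We make no use of these contradictions.
From the two assumptions we take only the following consequences, both of which the
original proof also relies on.

\begin{lem}\label{lem:reduce}
Under Assumptions~\ref{as:rho}--\ref{as:pl}, there are $L_\star,M\ge1$ such that for
all $x,\theta$ and $\tau\in(0,1]$,
\begin{align}
\|\pi_\tau^\star(x)-\pi^\star(x)\|&\le L_\star\tau,\label{eq:path}\\
\|\pi_\theta-\pi^\star(x)\|&\le M\big(\|\nabla_\theta J_\tau(x,\pi_\theta)\|/\tau+\tau\big).\label{eq:eb}
\end{align}
\end{lem}

Our general result assumes \eqref{eq:path} and allows \eqref{eq:eb} to fail.

\begin{thm}\label{thm:general}
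Let Assumptions~\ref{as:rho}, \ref{as:f} and \ref{as:r} hold, and let
\eqref{eq:path} hold for all $x$ and $\tau\in(0,1]$. Fix $M\ge1$, $w_0$, $\tau_0$
and the initialization. Let $p_t$ be the probability that \eqref{eq:eb} fails at
$(x_t,\theta_t^i,\tau_t)$ for some $i\in\{0,1\}$. There are $c,C>0$ such that, if
$\alpha_0\le c\beta_0$ and $\zeta_0\le c\alpha_0$, then for all $k\ge1$
\[
\min_{t<k}\E\|\nabla\Phi(x_t)\|^2\le\frac{C}{\zeta_0\,k^{1/10}}
\Big(\log(k+1)+\sum_{t<k}\frac{p_t}{(t+1)^{3/5}}\Big).
\]
\end{thm}

These hypotheses can be met. By \eqref{eq:gibbsgap} below, \eqref{eq:path} holds
whenever each state has a single optimal action, with a gap bounded below uniformly
in $x$. Appendix~\ref{app:example} gives an instance in which the sum involving
$p_t$ is also $\Ocal(\log k)$.

\begin{remark}
Lemma~\ref{lem:gap} shows that \eqref{eq:path}, which is Lemma~8 of \citet{zeng},
makes $\pi^\star(x)$ constant. We have not added this restriction: it follows from
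any lower-level condition that makes $\Phi$ differentiable for every smooth $f$.
Indeed, $\pi^\star(x)$ takes finitely many values by \eqref{eq:gapid}. If it is not
constant, some cost $f(x,\pi)=\pi(a|s)$ makes $\Phi$ discontinuous.
\end{remark}

\begin{remark}
Until the final division by $\sum_{t<k}\zeta_t$, the proof uses the exponents of
$(\zeta_k,w_k,\tau_k)$ only through \eqref{eq:steps}. Those relations also hold for
the exponents $(7/8,1/8,1/16)$. With that schedule, Theorem~\ref{thm:main} holds
with $k^{1/8}$ in place of $k^{1/10}$.
\end{remark}

\section{CONCLUSION \& FUTURE WORK}

The $\widetilde\Ocal(k^{-1/10})$ rate follows from an action gap, one gradient
inequality and one drift computation. We leave two questions open. The first is to
bound $p_t$ in a general MDP without a PL assumption. The second is to find a
suitable guarantee when the control does change the optimal policy, in which case
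$\Phi$ may be discontinuous.

\appendix

\section{Notation and Frequently Used Facts}\label{app:facts}

Constants written $C$ or hidden in $\Ocal(\cdot)$ may depend on the problem data,
$L_\star$, $M$, $w_0$, $\tau_0$ and the initialization. They never depend on $k$,
$\zeta_0$, $\alpha_0$ or $\beta_0$. The schedules satisfy
\begin{equation}\label{eq:steps}
\frac{\tau_k^3}{C}\le w_k\le C\tau_k^2,\qquad
\zeta_k\tau_k^2\le\frac{C}{k+1},\qquad
\zeta_k\le\frac{\zeta_k}{w_k}\le\frac{\zeta_k}{w_k^2\tau_k^2}\le\frac{C\zeta_0}{\sqrt{k+1}}.
\end{equation}

\paragraph{Standard MDP facts.}
Let $V_\tau^\star(s)=\max_\pi V_\tau^{x,\pi}(s)$. We cite three results. First, by
Bellman optimality \citep[Chapter 6]{puterman}, $V_0^\star$ is the value function of
a deterministic policy, and the \emph{gaps}
\[
\Delta_x(s,a)=V_0^\star(s)-r_x(s,a)-\gamma\Pcal V_0^\star(s,a)
\]
satisfy $\min_a\Delta_x(s,a)=0$ for each $s$. Second, by soft Bellman optimality
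\citep{nachum}, for $\tau>0$ the formula
\begin{equation}\label{eq:gibbs}
\tau\log\pi(a|s)=r_x(s,a)+\gamma\Pcal V(s,a)-V(s)
\end{equation}
defines a policy for exactly one vector $V$, namely $V_\tau^\star$, and that policy
is $\pi_\tau^\star(x)$. Third, by \citet[Lemma 10]{mei}, for $\pi=\pi_\theta$,
\begin{equation}\label{eq:pg}
\frac{\partial J_\tau(x,\pi_\theta)}{\partial\theta(s,a)}
=d^\pi(s)\pi(a|s)\Big[r_x(s,a)-\tau\log\pi(a|s)
+\gamma\Pcal V_\tau^{x,\pi}(s,a)-V_\tau^{x,\pi}(s)\Big].
\end{equation}

Since $(d^\pi)^\top(I-\gamma P^\pi)=(1-\gamma)\rho^\top$, every vector $V$ satisfies
\[
J_\tau(x,\pi)-(1-\gamma)\rho^\top V=\sum_{s,a}d^\pi(s)\pi(a|s)
\big[r_x(s,a)-\tau\log\pi(a|s)+\gamma\Pcal V(s,a)-V(s)\big].
\]
Taking $V=V_\tau^\star$, and using Pinsker's inequality when $\tau>0$, gives
\begin{align}
\max_{\pi'}J_0(x,\pi')-J_0(x,\pi)&=\sum_{s,a}d^\pi(s)\pi(a|s)\Delta_x(s,a),\label{eq:gapid}\\
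J_\tau(x,\pi_\tau^\star)-J_\tau(x,\pi)
&=\tau\sum_sd^\pi(s)\,\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi_\tau^\star(\cdot|s)\big)
\ge\frac{d_0\tau}2\|\pi-\pi_\tau^\star\|^2.\label{eq:kl}
\end{align}
With $\kappa=\log|\Acal|/(1-\gamma)$ we have
$0\le V_\tau^{x,\pi}-V_0^{x,\pi}\le\kappa\tau$, hence
$0\le V_\tau^\star-V_0^\star\le\kappa\tau$. So \eqref{eq:gibbs} yields
\begin{equation}\label{eq:gibbsgap}
e^{-\kappa-\Delta_x(s,a)/\tau}\le\pi_\tau^\star(x)(a|s)\le e^{\kappa-\Delta_x(s,a)/\tau}.
\end{equation}

\paragraph{Regular functions.}
Call a function \emph{regular} if it is bounded and Lipschitz. Sums and products of
regular functions are regular. The entries of $\pi_\theta$,
$\pi_\theta\log\pi_\theta$ and $R^{\pi_\theta}$ are bounded. Their partial
derivatives are polynomials in these same entries, because
\[
\frac{\partial\log\pi_\theta(a|s)}{\partial\theta(s,b)}=\mathbf 1\{a=b\}-\pi_\theta(b|s),
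\qquad \partial R^\pi=\gamma R^\pi(\partial P^\pi)R^\pi .
\]
Their derivatives of every order are therefore bounded. By Assumption~\ref{as:r},
$V_\tau^{x,\pi_\theta}$, $J_\tau(x,\pi_\theta)$ and their first derivatives are
regular in $(x,\theta,\tau)$ for $\tau\in[0,1]$. The formula for $\partial R^\pi$
also shows that $V_0^{x,\pi}$ is Lipschitz in $\pi$, uniformly in $x$.

\paragraph{Two lemmas.}
The following lemmas, and Appendices~\ref{app:thm} and~\ref{app:prop}, assume the
hypotheses of Theorem~\ref{thm:general}. All lemmas are proved in
Appendix~\ref{app:lem}.

\begin{lem}\label{lem:gap}
The set $\Ncal=\{(s,a):\Delta_x(s,a)>0\}$ and the policy $\pi^\star=\pi^\star(x)$ do
not depend on $x$. There is $\Delta_{\min}>0$ such that $\Delta_x\ge\Delta_{\min}$
on $\Ncal$ for all $x$.
\end{lem}

In particular, $\Phi=f(\cdot,\pi^\star)$ has a regular gradient. Define the centered
objective of actor $i$ by
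\[
h^i(x,\theta)=i\,w\big(f(x,\pi_\theta)-f(x,\pi^\star)\big)+J_0(x,\pi^\star)-J_\tau(x,\pi_\theta).
\]
Both $h^i$ and its gradient are regular in $(x,\theta,w,\tau)$ for $w,\tau\in[0,1]$.

\begin{lem}\label{lem:key}
Let $(w,\tau)=(w_k,\tau_k)$ and $i\in\{0,1\}$. If \eqref{eq:eb} holds at
$(x,\theta,\tau)$, then
\[
\|\nabla_xh^i(x,\theta)\|\le C\big(\|\nabla_\theta h^i(x,\theta)\|/\tau+w\tau\big).
\]
\end{lem}

\section{Proof of Theorems}\label{app:thm}

Collect the iterates into $z=(x,\theta^0,\theta^1,V^0,V^1)$ and write
$\pi^i=\pi_{\theta^i}$. Fix a bounded box containing $[0,B_V]^\Scal$ and both
initial critics. Let $Z$ be the set of all $z$ whose critics lie in this box, so
that $z_k\in Z$ for every $k$. Our Lyapunov function is
\[
W(z)=\Phi(x)+\sum_{i=0}^1\Big(h^i(x,\theta^i)+\tfrac12\|\varepsilon^i\|^2\Big),
\qquad \varepsilon^i=V^i-V_\tau^{x,\pi^i}.
\]
Both $W-\Phi$ and $\nabla_zW$ are regular in $(z,w,\tau)\in Z\times[0,1]^2$. We
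write $W_k$ for $W$ at $(w_k,\tau_k)$.

Let $\delta_k$ be the increment of $z_k$ before projection, and let $\Fcal_k$ be the
history up to and including $(z_k,s_k^0,s_k^1)$. Each term of $\delta_k$ involves a
sample from at most one trajectory. Assigning the terms with $\xi_k$ to trajectory
$1$, we can write
\[
\E[\delta_k\mid\Fcal_k]=\sum_ib_k^i(z_k,s_k^i),
\qquad\text{and we set}\qquad
m_k(z)=\sum_{i,s}d^{\pi^i}(s)\,b_k^i(z,s).
\]
The first proposition bounds the drift of $W$ along the mean update $m_k$. The second
shows that noise, projection and the changing weights together cost $\Ocal(1/k)$ per
step.

\begin{prop}\label{prop:drift}
Let $\chi_k(z)$ be $1$ if \eqref{eq:eb} fails at $(x,\theta^i,\tau_k)$ for some $i$,
and $0$ otherwise. There is $c>0$ such that, if $\alpha_0\le c\beta_0$ and
$\zeta_0\le c\alpha_0$, then for all $z\in Z$ and $k\ge0$
\[
\langle\nabla W_k(z),m_k(z)\rangle\le-\frac{\zeta_k}2\|\nabla\Phi(x)\|^2
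+\frac C{k+1}+\frac{C\zeta_k}{w_k^2}\chi_k(z).
\]
\end{prop}

\begin{prop}\label{prop:noise}
There are random variables $Y_k$ with $|Y_k-\Phi(x_k)|\le C$ and
\[
\E Y_{k+1}\le\E Y_k+\E\langle\nabla W_k(z_k),m_k(z_k)\rangle+\frac C{k+1}.
\]
\end{prop}

\subsection{Proof of Theorem~\ref{thm:general}}

Combine the propositions and sum over $t<k$. Since $Y_0\le C$ and $Y_k\ge-C$,
\[
\sum_{t<k}\zeta_t\,\E\|\nabla\Phi(x_t)\|^2\le C\log(k+1)+C\sum_{t<k}\frac{\zeta_t}{w_t^2}\,p_t .
\]
Now use $\zeta_t/w_t^2\le C(t+1)^{-3/5}$ and divide by
$\sum_{t<k}\zeta_t\ge\zeta_0k^{1/10}$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:reduce}, Theorem~\ref{thm:general} applies with $p_t=0$ for
all $t$.\qed

\section{Proof of Propositions}\label{app:prop}

\subsection{Proof of Proposition~\ref{prop:drift}}

We drop the index $k$ and evaluate $h^i$ at $(x,\theta^i)$. With
$D^i=\operatorname{diag}(d^{\pi^i})$, the blocks of $\nabla W$ and $m$ are
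\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|l|l}
 & \nabla W & m\\ \hline
x & \nabla\Phi+\sum_i\big(\nabla_xh^i+\Ocal(\|\varepsilon^i\|)\big)
  & -\zeta\big(\nabla\Phi+(\nabla_xh^1-\nabla_xh^0)/w\big)\\
\theta^i & \nabla_\theta h^i+\Ocal(\|\varepsilon^i\|)
  & -\alpha\big(\nabla_\theta h^i+\Ocal(\|\varepsilon^i\|)\big)\\
V^i & \varepsilon^i & -\beta D^i(I-\gamma P^{\pi^i})\varepsilon^i
\end{array}
\]
The column for $\nabla W$ uses that $V_\tau^{x,\pi_\theta}$ has bounded derivatives.
In the column for $m$, the first row follows from
$\nabla_xJ_\tau(x,\pi)=\sum_{s,a}d^\pi(s)\pi(a|s)\nabla_xr_x(s,a)$ and the
definition of $h^i$. The second follows from \eqref{eq:pg} after substituting
$V^i=V_\tau^{x,\pi^i}+\varepsilon^i$. The third follows from the Bellman equation
for $V_\tau^{x,\pi^i}$.

For the first two rows we use
$-\langle u+a,u+b\rangle\le-\frac12\|u\|^2+2\|a\|^2+2\|b\|^2$. For the third, the
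inequality $2\varepsilon(s)\varepsilon(s')\le\varepsilon(s)^2+\varepsilon(s')^2$ and
the identity $\gamma(P^\pi)^\top d^\pi=d^\pi-(1-\gamma)\rho$ give
\[
\varepsilon^\top\operatorname{diag}(d^\pi)(I-\gamma P^\pi)\varepsilon
\ge\frac{1-\gamma}2\sum_s\big(d^\pi(s)+\rho(s)\big)\varepsilon(s)^2
\ge\frac{d_0}2\|\varepsilon\|^2 .
\]
Adding the rows and using $w\le1$,
\[
\langle\nabla W,m\rangle\le-\frac\zeta2\|\nabla\Phi\|^2
+\sum_i\Big[\frac{C\zeta}{w^2}\|\nabla_xh^i\|^2-\frac\alpha2\|\nabla_\theta h^i\|^2
+\Big(C\zeta+C\alpha-\frac{d_0\beta}2\Big)\|\varepsilon^i\|^2\Big].
\]
Apply Lemma~\ref{lem:key} if $\chi=0$, and the bound $\|\nabla_xh^i\|\le C$ if
$\chi=1$. With \eqref{eq:steps}, this gives
\[
\frac{\zeta}{w^2}\|\nabla_xh^i\|^2
\le\frac{C\zeta}{w^2\tau^2}\|\nabla_\theta h^i\|^2+C\zeta\tau^2+\frac{C\zeta}{w^2}\chi
\le\frac{C\zeta_0}{\alpha_0}\,\alpha\|\nabla_\theta h^i\|^2+\frac C{k+1}+\frac{C\zeta}{w^2}\chi .
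\]
For small enough $c$, the total coefficients of $\|\nabla_\theta h^i\|^2$ and
$\|\varepsilon^i\|^2$ are nonpositive, and the claim follows.\qed

\subsection{Proof of Proposition~\ref{prop:noise}}

\textbf{Taylor expansion.}
The only unbounded factors in the updates are the $\log\pi_k^i(a_k^i|s_k^i)$. They
have bounded conditional second moments, since $q\log^2q$ is bounded on $(0,1]$.
Thus \eqref{eq:steps} gives $\E[\|\delta_k\|^2\mid\Fcal_k]\le C/(k+1)$. For $k\ge1$
the critics lie in $[0,B_V]^\Scal$, so $\|z_{k+1}-z_k\|\le\|\delta_k\|$. Enlarging
$C$ to cover $k=0$, we have $\E\|z_{k+1}-z_k\|\le C/\sqrt{k+1}$.

The first derivatives of $\Phi$, $h^i$ and $\varepsilon^i$ are bounded and Lipschitz
on the whole space, and $\varepsilon^i$ is bounded on $Z$. Hence
$\|\nabla W_k(z')-\nabla W_k(z)\|\le C\|z'-z\|$ for $z\in Z$ and arbitrary $z'$.
Projection does not increase $\|\varepsilon^i\|$, so
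$W_k(z_{k+1})\le W_k(z_k+\delta_k)$. Also $|W_{k+1}-W_k|\le C/(k+1)$ on $Z$, because
$w_k$ and $\tau_k$ change by at most $1/(k+1)$. Writing
$\phi_k^i(z,s)=\langle\nabla W_k(z),b_k^i(z,s)\rangle$, we obtain
\begin{equation}\label{eq:taylor}
\E[W_{k+1}(z_{k+1})\mid\Fcal_k]\le W_k(z_k)+\sum_i\phi_k^i(z_k,s_k^i)+\frac C{k+1}.
\end{equation}

\noindent\textbf{Markovian correction.}
Let $u_k^i(z,\cdot)=R^{\pi^i}\phi_k^i(z,\cdot)$. Then $\gamma P^{\pi^i}u=u-\phi$ and
$(1-\gamma)\rho^\top u=(d^{\pi^i})^\top\phi$. Given $\Fcal_k$, the state $s_{k+1}^i$
has law $\gamma P^{\pi_k^i}(s_k^i,\cdot)+(1-\gamma)\rho$. Therefore
\begin{equation}\label{eq:poisson}
\E[u_k^i(z_k,s_{k+1}^i)\mid\Fcal_k]
=u_k^i(z_k,s_k^i)-\phi_k^i(z_k,s_k^i)+\sum_sd^{\pi_k^i}(s)\,\phi_k^i(z_k,s).
\end{equation}
In $b_k^i$ the action has been averaged out, so logarithms occur only as
$\pi\log\pi$ or $\nabla_\theta\log\pi$. Hence $b_k^i$, $\phi_k^i$ and $u_k^i$ are
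linear combinations of fixed regular functions of $(z,w_k,\tau_k)$, with
coefficients $\zeta_k$, $\zeta_k/w_k$, $\alpha_k$ and $\beta_k$. Each coefficient is
at most $C/\sqrt{k+1}$ and changes by at most $C/(k+1)$ in one step. It follows that
$|u_k^i|\le C$ on $Z$ and
\begin{equation}\label{eq:shift}
\E\max_s|u_{k+1}^i(z_{k+1},s)-u_k^i(z_k,s)|
\le\frac{C\,\E\|z_{k+1}-z_k\|}{\sqrt{k+1}}+\frac C{k+1}\le\frac C{k+1}.
\end{equation}
Set $Y_k=W_k(z_k)+\sum_iu_k^i(z_k,s_k^i)$, so that $|Y_k-\Phi(x_k)|\le C$. Add
\eqref{eq:poisson} for $i=0,1$ to \eqref{eq:taylor}. The terms
$\phi_k^i(z_k,s_k^i)$ cancel, and the averaged terms sum to
$\langle\nabla W_k(z_k),m_k(z_k)\rangle$. Taking expectations and applying
\eqref{eq:shift} completes the proof.\qed

\section{Proof of Supporting Results}\label{app:lem}

\subsection{Proof of Lemma~\ref{lem:limit}}

Let $\pi$ be any maximizer of the continuous function $H$ on the compact set
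$\Pi^\star(x)$. Since $J_0(x,\pi_\tau^\star)\le J_0(x,\pi)$, \eqref{eq:kl} gives
\[
\tfrac{d_0}2\|\pi-\pi_\tau^\star\|^2\le H(\pi_\tau^\star)-H(\pi).
\]
As $\tau\downarrow0$ we have $J_\tau\to J_0$ uniformly, so every limit point of
$\pi_\tau^\star$ lies in $\Pi^\star(x)$. The right side thus has limit superior at
most $0$. Hence $\pi_\tau^\star\to\pi$, which also shows that $\pi$ is unique.\qed

\subsection{Proof of Lemma~\ref{lem:reduce}}

Fix $x$. By \eqref{eq:gibbs} and \eqref{eq:pg}, for $\tau>0$ we have
$\nabla_\theta J_\tau(x,\pi_\theta)=0$ exactly when $\pi_\theta=\pi_\tau^\star(x)$.
By Assumption~\ref{as:hess} and the implicit function theorem, near each $\tau>0$
there is a $C^1$ curve $\theta(\tau)$ of such critical points, and
\[
\|\theta'(\tau)\|=\|(\nabla_\theta^2J_\tau)^{-1}\nabla_\theta H\|
\le\sigma^{-1}\sup_\theta\|\nabla_\theta H(\pi_\theta)\|<\infty .
\]
Softmax is Lipschitz, so $\tau\mapsto\pi_\tau^\star(x)$ is Lipschitz uniformly in
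$x$. Together with Lemma~\ref{lem:limit}, this proves \eqref{eq:path}.

In Assumption~\ref{as:pl}, use $\min_\pi\Lcal_{w,\tau}\le f(x,\pi_\tau^\star)$,
multiply by $w^2$ and let $w\downarrow0$. By \eqref{eq:kl},
\[
\|\nabla_\theta J_\tau(x,\pi_\theta)\|^2
\ge C_L\tau\big(J_\tau(x,\pi_\tau^\star)-J_\tau(x,\pi_\theta)\big)
\ge\tfrac12C_Ld_0\tau^2\|\pi_\theta-\pi_\tau^\star\|^2 .
\]
Now \eqref{eq:path} and the triangle inequality give \eqref{eq:eb}.\qed

\subsection{Proof of Lemma~\ref{lem:gap}}

By \eqref{eq:gapid}, $\Pi^\star(x)$ consists of the policies supported on the pairs
with zero gap. We may assume $L_\star\ge1$. Set
$\Delta_{\min}=e^{-\kappa-1}/L_\star\le1$. If $\Delta_x(s,a)>0$, then
$\pi^\star(x)(a|s)=0$, so \eqref{eq:gibbsgap} and \eqref{eq:path} at
$\tau=\Delta_{\min}$ give
\[
e^{-\kappa-\Delta_x(s,a)/\Delta_{\min}}\le L_\star\Delta_{\min}=e^{-\kappa-1}.
\]
Thus $\Delta_x(s,a)\in\{0\}\cup[\Delta_{\min},\infty)$ for every $x$. The gap is
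continuous in $x$, since $V_0^\star$ is a maximum over finitely many deterministic
policies. As $\R^n$ is connected, each gap is either identically zero or always at
least $\Delta_{\min}$. So $\Ncal$ and $\Pi^\star(x)$ do not depend on $x$. Neither
does $H$, and hence neither does $\pi^\star(x)$.\qed

\subsection{Proof of Lemma~\ref{lem:key}}

Write $\pi=\pi_\theta$, $g=\|\nabla_\theta h^i\|$ and $\ell=\|\pi-\pi^\star\|$.
Since $\|\nabla_\theta J_\tau\|\le g+Cw$ and $w\le C\tau^2$, \eqref{eq:eb} gives
\begin{equation}\label{eq:dist}
\ell\le C(g/\tau+\tau).
\end{equation}
By Lemma~\ref{lem:gap}, $V_0^\star=V_0^{x,\pi^\star}$ is a fixed linear function of
$r_x$, so $\nabla_x\Delta_x$ is bounded. Differentiating \eqref{eq:gapid} in $x$ and
using Assumption~\ref{as:f},
\begin{equation}\label{eq:hx}
\|\nabla_xh^i\|\le Cw\ell+C\sum_{(s,a)\in\Ncal}\pi(a|s).
\end{equation}
By \eqref{eq:dist}, the first term is at most $C(g/\tau+w\tau)$.

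For the second term, fix $(s,a)\in\Ncal$ and put $q=\pi(a|s)$. Every entry of
$\partial\pi_\theta/\partial\theta(s,a)$ is at most $q$ in absolute value, so
$\partial f(x,\pi_\theta)/\partial\theta(s,a)=\Ocal(q)$. Also
$V_\tau^{x,\pi}=V_0^\star+\Ocal(\ell+\tau)$. Hence \eqref{eq:pg} gives
\[
g\ge\frac{\partial h^i}{\partial\theta(s,a)}
=d^\pi(s)\,q\,\big[\Delta_x(s,a)-\tau\log(1/q)+\Ocal(\ell+\tau)\big]+\Ocal(wq).
\]
Using $d_0\le d^\pi(s)\le1$, Lemma~\ref{lem:gap} and then \eqref{eq:dist},
\[
d_0\Delta_{\min}\,q\le g+Cq(\ell+\tau)+\tau q\log(1/q)\le Cg/\tau+C\tau q^{3/4}.
\]
One of the last two terms is at least half the left side. So either $q\le Cg/\tau$,
or $q\le C\tau^4\le Cw\tau$ by \eqref{eq:steps}. Substituting into \eqref{eq:hx}
proves the lemma.\qed

\section{An Example}\label{app:example}

This appendix is not needed for either theorem. It shows that
Theorem~\ref{thm:general} can give the full rate with neither
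Assumption~\ref{as:hess} nor Assumption~\ref{as:pl}. Take one state and two actions,
with $r_x(1)-r_x(2)\ge\Delta>0$ for all $x$, and let Assumptions~\ref{as:f}
and~\ref{as:r} hold. Then \eqref{eq:path} follows from \eqref{eq:gibbsgap}. With
$\eta=\theta(2)-\theta(1)$ and $q=\pi_\theta(2)$,
\[
\|\pi_\theta-\pi^\star\|=\sqrt2\,q,\qquad
\frac{\partial J_\tau}{\partial\theta(2)}=-q(1-q)\big(r_x(1)-r_x(2)+\tau\eta\big).
\]
If $\tau\eta<-\Delta/2$, then $q\le e^\eta\le2\tau/\Delta$. Otherwise
$\|\nabla_\theta J_\tau\|\ge q(1-q)\Delta/2$. Since $1-q\ge\tau/2$ when
$e^\eta\le1/\tau$, \eqref{eq:eb} holds with $M=6/\Delta$ whenever $e^\eta\le1/\tau$.

For either actor, the increment $\nu_k=\eta_{k+1}-\eta_k$ satisfies
$|\nu_k|\le C\alpha_k(1+|\log\pi_k(a_k)|)$. With a single state the critic is only a
baseline, so
\[
\E[\nu_k\mid\Fcal_k]=-2\alpha_kq_k(1-q_k)
\big(r_{x_k}(1)-r_{x_k}(2)+\tau_k\eta_k+\Ocal(w_k)\big).
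\]
For $k$ beyond a constant $k_0$, this is nonpositive unless
$\tau_k\eta_k<-\Delta/2$. For small $\alpha_0$ we have
$\E[\nu_k^2e^{10|\nu_k|}\mid\Fcal_k]\le C\alpha_k^2$, because
$\sqrt v\,(1+|\log v|)^2$ is bounded on $(0,1]$. The inequality
$e^v\le1+v+v^2e^{|v|}$ then gives $\E e^{10\eta_k}\le C$ for $k\le k_0$, and
\[
\E e^{10\eta_{k+1}}\le(1+C\alpha_k^2)\,\E e^{10\eta_k}+Ce^{-5\Delta/\tau_k}
\qquad(k\ge k_0).
\]
The last term is summable, so $\E e^{10\eta_k}\le C(k+1)^{C\alpha_0^2}$. By Markov's
inequality, $p_k\le C\tau_k^{10}(k+1)^{C\alpha_0^2}\le C(k+1)^{-2/5}$ once
$\alpha_0$ is small enough. The sum in Theorem~\ref{thm:general} is then
$\Ocal(\log(k+1))$.

\end{document}
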